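# Range from One Visual Feature in an Unknown Static Gravity Field: Generic Motions with Three Fundamental Frequencies Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** An accelerometer does not sense gravity, so visual-inertial observers need a model of it to recover metric range. Yi, Jin and Manchester reduced that model to an unknown constant vector. We let gravity be an arbitrary unknown smooth function of position. The data are the bearing of one feature, the exact rotational velocity, and an acceleration with unknown constant bias. We consider sufficiently rich finite-dimensional families of quasi-periodic motions. With at least three fundamental frequencies, almost every motion determines range and velocity among all bounded trajectories and all sufficiently smooth static fields. With one or two, almost every motion is ambiguous, where for two we allow non-conservative fields. An explicit motion with twelve sinusoids works against all locally Lipschitz fields. Along the informative motions, an optimization-based observer converges globally and is robust to small bounded measurement errors. This observer is non-convex and has growing memory, and no rate is claimed.

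*Keywords:* Observer design; Nonlinear systems; Range estimation; Identifiability; Gravimetry

## 1. Introduction

A single camera gives the direction to a feature point but not its distance. When the linear velocity is measured, well-established observers recover the distance [3,4]. With an inertial measurement unit instead, the scale must come from the accelerometer, which senses every force except gravity. Some model of gravity therefore has to be supplied.

In visual-inertial estimation this model is a constant vector, both in closed-form solutions [5] and in recent observers [6,7]. Yi, Jin and Manchester [1] showed that a global observer does not need its value. Using the parameter estimation-based observer of [2], they obtained global exponential convergence from one bearing and a biased accelerometer under interval excitation, and they pointed to aerospace applications.

Near an unmapped body, however, gravity is neither uniform nor known. Angles-only orbital navigation obtains range from manoeuvres under known dynamics [8], and gravity-aided navigation uses a surveyed map [9]. We know of no result that recovers range when gravity is an unknown function of position.

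The usual tools do not settle this question. Classical richness conditions ask for a number of spectral lines that grows with the number of parameters [10]. Here there are infinitely many parameters, and the unknown function is evaluated at the unknown position. The closest general theory is that of Busvelle and Gauthier [11], in which one unknown scalar function is generically identifiable from three or more outputs. We have three unknown functions and two outputs, and short arcs of the motion are in general ambiguous.

In this paper we show that recurrence supplies the missing information. The results are as follows, always among bounded trajectories and static fields.

1. Almost every quasi-periodic motion with three or more fundamental frequencies determines the range, among all sufficiently smooth fields (Proposition 2). Almost every motion with fewer does not (Proposition 3).
2. A checkable rank condition, satisfied by four sinusoids per axis, determines the range among all locally Lipschitz fields (Proposition 1).
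3. In both cases an optimization-based observer converges globally (Proposition 4).
4. No finite window suffices for generic motions and smooth fields (Proposition 3). For analytic fields and attitude, a non-analytic throttle makes a finite window sufficient (Proposition 5).

The reason for the number three is topological. We prove that a competing explanation of a generic three-frequency motion accumulates on a compact three-manifold. Such a manifold covers the regular values of its position map an even number of times. Two passes must therefore share one gravity field, and a count of Taylor coefficients shows that wrong ranges cannot do so.

Counting jets is standard in generic observability [12], and counting the Taylor coefficients of unknown functions goes back to Hilbert's thirteenth problem [13]. Our meaning of "almost every" follows [14].

*Notation.* We write $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$, $a_\times b=a\times b$, and $\Pi_y=I_3-yy^\top$ for a unit vector $y$. "Smooth" means $C^\infty$, and "null" means of Lebesgue measure zero. The jet $j^mf(\theta)$ is the list of derivatives of $f$ at $\theta$ up to order $m$. A prime marks a competing explanation and never a derivative.

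## 2. Model and Problem Formulation

Let $x$ and $R\in SO(3)$ be the position and attitude of the robot. A feature fixed at ${}^Iz$ has body coordinates $z=R^\top({}^Iz-x)$. We use the model of [1] with position-dependent gravity:
$$
\dot z=-\Omega_\times z-v,\qquad \dot v=-\Omega_\times v+a+b_a+R^\top g(x),\qquad \dot R=R\Omega_\times .\tag{1}
$$
The signals $z/|z|$, $\Omega$ and $a$ are measured. The constant bias $b_a$ and the function $g$ are unknown.

As in [1], the extension $\dot Q=Q\Omega_\times$, $Q(0)\in SO(3)$, gives $R=Q_cQ$ with $Q_c$ constant. Put $p=-Qz$ and $G(p)=Q_c^\top g({}^Iz+Q_cp)$. Then $\dot p=Qv$ and
$$
\ddot p=G(p)+Q(a+b_a),\qquad y=p/r,\qquad r=|p|,\tag{2}
$$
where $y$, $Q$ and $a$ are available. Only the values of $G$ near the closure of the path matter, so we take all fields to be defined on $\mathbb R^3$.

**Assumption 1.** The motion is $p(t)=P(\theta_0+\omega t)$, $Q(t)=\mathsf Q(\theta_0+\omega t)$. The maps $P:\mathbb T^k\to\mathbb R^3\setminus\{0\}$ and $\mathsf Q:\mathbb T^k\to SO(3)$ are smooth, and the fundamental frequencies $\omega_1,\dots,\omega_k$ are rationally independent.

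Constant attitude is allowed. We regard $r$ and $y$ as functions on $\mathbb T^k$ and write $D=\omega^\top\partial_\theta$. The observer knows neither $P$ nor $\omega$.

**Definition 1.** An *explanation* on an interval $I$ is a triple $(p',b',G')$, with $p'\in C^2(I)$ bounded, such that
$$
p'\times y=0,\qquad \ddot p'=G'(p')+Q(a+b').\tag{3}
$$
Given $G$, the motion is *informative* for a class of fields if $p'=p$ for every phase $\theta_0$, every forward or backward half-line $I$, and every explanation with $G'$ in that class.

An explanation need not be quasi-periodic or close to the truth. Boundedness cannot be dropped. The curve $(1+t)y(t)$, $t\ge0$, is properly embedded, so any smooth acceleration along it extends to a smooth field.

We recall four standard facts; see [15,16,17].

**Lemma 1.**

- **(S1)** The critical values of a $C^1$ map from a manifold of dimension at most $q$ to a $q$-manifold form a null set.
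- **(S2)** Each regular value of a $C^2$ map from a compact three-manifold without boundary to $\mathbb R^3$ has an even number of preimages.
- **(S3)** Under a locally Lipschitz map from an open subset of $\mathbb R^2$ to $\mathbb R^2$, almost every point has at most countably many preimages.
- **(S4)** A non-empty compact invariant set of a flow contains a minimal set, that is, a non-empty compact invariant set in which every orbit is dense. A minimal set carries an invariant probability measure of full support. For $\dot\theta=\omega$, every half-orbit is dense and normalized Lebesgue measure is the only invariant probability measure.

**Problem.**

- **P1.** Determine how many fundamental frequencies an informative motion needs.
- **P2.** For such motions, design an observer with $\hat z-z\to0$ and $\hat v-v\to0$.

## 3. Range Recovery with Many Frequencies

We begin with a condition that is far from minimal but easy to check. The reduction used here is also needed in Section 4.

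### 3.1 Equations of a Competing Explanation

Write $p'=p+\delta y$ and $\beta=b'-b_a$. Subtracting (2) from (3) gives
$$
\frac{d^2}{dt^2}(\delta y)=F(\theta,\delta):=G'(P+\delta y)-G(P)+\mathsf Q\beta .\tag{4}
$$
Its radial and lateral parts are
$$
\ddot\delta=\delta|Dy|^2+y^\top F,\tag{5}
$$
$$
2\dot\delta\,Dy+\delta\,\Pi_yD^2y=\Pi_yF .\tag{6}
$$
Let $n=y\times Dy$, and note that $n^\top D^2y=n^\top D^2P/r$. As in Laplace's method of orbit determination, multiplication by $n^\top$ eliminates the range rate:
$$
E(\theta,\delta):=n^\top\big(\delta D^2y-F(\theta,\delta)\big)=0 .\tag{7}
$$
Together with $\dot\theta=\omega$, equation (5) defines a local flow in $(\theta,\delta,\dot\delta)\in\mathbb T^k\times\mathbb R^2$. Let $\pi$ be the projection to $\mathbb T^k$.

**Lemma 2.** Let $G$ be $C^1$, and consider an explanation on a half-line with $G'$ locally Lipschitz. The limit set of its orbit contains a minimal set $X$ with the following properties.

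(a) Every orbit in $X$ solves (4), and $\pi(X)=\mathbb T^k$. If $O\subset X$ is non-empty and relatively open, then $\pi(O)$ has non-empty interior.

(b) If $\delta=0$ on $X$, then
$$
G'(P)-G(P)+\mathsf Q\beta=0\quad\text{on }\mathbb T^k .\tag{8}
$$
If in addition $p'\not\equiv p$, then
$$
n^\top D^2y=n^\top\nabla G'(P)\,y\tag{9}
$$
at every $\theta$ for which $G'$ is $C^1$ near $P(\theta)$.

**Proof.** The function $\delta y$ and its second derivative are bounded, so $\dot\delta$ is bounded. The limit set is therefore non-empty, compact and invariant, and (S4) provides $X$. The closed condition (6) holds on $X$, so its orbits solve (4). The set $\pi(X)$ is compact and invariant, hence equal to $\mathbb T^k$.

Choose a compact $K\subset O$ with non-empty interior in $X$. Finitely many time shifts of $K$ cover $X$. Thus finitely many translates of the compact set $\pi(K)$ cover $\mathbb T^k$, and $\pi(K)$ has an interior point.

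In case (b), $X=\mathbb T^k\times\{(0,0)\}$, and (4) gives (8). If $p'\not\equiv p$, uniqueness for (5) shows that $(\delta,\dot\delta)$ never vanishes on the original orbit. The zeros of $\delta$ are then isolated. Hence each $(\theta,0)$ is a limit of points $(\theta_j,\delta_j)$ of that orbit with $\delta_j\ne0$. By (8), $F=G'(P+\delta y)-G'(P)$. Dividing (7) by $\delta_j$ and passing to the limit gives (9). ∎

### 3.2 An Explicit Excitation Condition

**Proposition 1.** Under Assumption 1, let $\theta=(\varphi,\psi)$, where $\mathsf Q$ depends only on the possibly empty group of phases $\psi$. Suppose that
$$
\operatorname{rank}\ \partial_\varphi(P,DP,D^2P,D^3P)=12\quad\text{for almost every }\theta .\tag{10}
$$
Then, for every $C^1$ field $G$, the motion is informative for the class of locally Lipschitz fields.

**Proof.** Take $X$ from Lemma 2 and an invariant probability measure $\mu$ on it. By (S4), $\pi$ maps $\mu$ to normalized Lebesgue measure.

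Along each orbit, $F$ is locally Lipschitz in time. By invariance and Fubini's theorem, its time derivative $\dot F$ exists at $\mu$-almost every point. Since $G'$ is locally Lipschitz, the derivative of $G'(p')$ at such a point is the directional derivative of $G'$ along $\dot p'$. Thus $\dot F$ depends only on $(p,\dot p,\delta,\dot\delta,\psi)$.

Fix $\psi$. Let $\mathcal N\subset\mathbb R^{12}$ be the set of values of $(p,\dot p,\ddot p,\dddot p)$ at the points of $X$ with this $\psi$ where $\delta\neq0$ and $\dot F$ exists. We claim that $\mathcal N$ is null.

For fixed $(p,\dot p)$, equation (6) reads
$$
\Pi_y\ddot y=(\Pi_yF-2\dot\delta\dot y)/\delta .
$$
The right-hand side is a locally Lipschitz function of $(\delta,\dot\delta)$ on $\{\delta\ne0\}$, with values in the plane $y^\perp$. Also $\Pi_y\ddot p=r\Pi_y\ddot y+2\dot r\dot y$. By (S3), almost every $\ddot p$ is compatible with at most countably many pairs $(\delta,\dot\delta)$.

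Differentiating (4) gives
$$
\delta\,\Pi_y\dddot y=\Pi_y\dot F-3\ddot\delta\,\dot y-3\dot\delta\,\Pi_y\ddot y ,
$$
with $\ddot\delta$ given by (5). Each compatible pair therefore determines $\Pi_y\dddot y$, and hence $\Pi_y\dddot p$. Fubini's theorem proves the claim. All sets used here are measurable, being continuous images of Borel sets.

By (10), for almost every $\psi$ the preimage of $\mathcal N$ is null in $\varphi$. Hence $\mu\{\delta\ne0\}=0$. Since $\mu$ has full support, $\delta=0$ on $X$, and (8) holds.

At a point of rank 12, varying $\varphi$ in (8) shows that $G'-G$ is constant near $P(\theta)$. In particular, $G'$ is $C^1$ there. If $p'\not\equiv p$, then (9) makes $n^\top\ddot p$ a function of $(p,\dot p)$ on an open set of triples $(p,\dot p,\ddot p)$. This is impossible, because $n=p\times\dot p/r^2$ is non-zero on a dense set. ∎

**Remark 1.** Condition (10) holds for
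$$
p_i(t)=c_i+\sum_{j=1}^4\alpha_{ij}\sin(\omega_{ij}t),\qquad i=1,2,3,
$$
with twelve rationally independent frequencies and any non-zero amplitudes for which $P$ has no zero. For one axis, the Jacobian columns are multiples of
$$
(\cos\varphi_j,\,-\omega_j\sin\varphi_j,\,-\omega_j^2\cos\varphi_j,\,\omega_j^3\sin\varphi_j).
$$
They are independent at $\varphi=(0,0,\frac\pi2,\frac\pi2)$, and hence almost everywhere by analyticity. The attitude may be constant or move with further independent frequencies.

## 4. Range Recovery with Three Frequencies

This section contains the main result. Let $\mathcal T_\ell$ be the space of $\mathbb R^3$-valued trigonometric polynomials on $\mathbb T^k$ of total degree at most $\ell$. Fix $\omega$, $\mathsf Q$, a smooth field $G$, and any smooth nominal map $P_0$, for instance $P_0=0$. *Almost every $P$* means $P=P_0+T$, for Lebesgue-almost every $T\in\mathcal T_\ell$ such that $P$ has no zero.

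Put
$$
A_m=\binom{m+k}{k},\qquad B=\binom{m+1}{3}.
$$
For $k=3$ take $m=15$ and $\ell_0=23$. For $k\ge4$ take $\ell_0=m$, where $m\ge4$ satisfies
$$
3A_{m-2}-A_m>6B+3+k .\tag{11}
$$
Such an $m$ exists, since the left-hand side grows like $2m^k/k!$. In both cases set $N=m+3$. In Sections 4.1 and 4.2 we assume $k\ge3$ and $\ell\ge\ell_0$.

### 4.1 Generic Properties of the Motion

**Lemma 3.** Let $\ell\ge h+(s-1)\lceil (h+1)/2\rceil$.

(a) For distinct $\theta_1,\dots,\theta_s$, the map $T\mapsto(j^hT(\theta_i))_{i\le s}$ is onto.

(b) Let $\Phi$ be a $C^1$ function of these points and of $q$ further real parameters, with $sk+q<3sA_h$. For almost every $P$, the equation $(j^hP(\theta_i))_{i\le s}=\Phi$ has no solution with distinct points.

**Proof.** The function $e_i(\theta)=\sum_l(1-\cos(\theta-\theta_i)_l)$ vanishes only at $\theta_i$, and to second order. Polynomials of degree at most $h$ in the functions $\sin(\theta-\theta_i)_l$ realize every $h$-jet at $\theta_i$. After multiplication by $\prod_{j\ne i}e_j^{\lceil(h+1)/2\rceil}$ they still do so, and their $h$-jets at the other points vanish. This proves (a).

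By (a), the solutions of the equation in (b), in $T$, the points and the parameters, form a $C^1$ manifold. Its dimension is $\dim\mathcal T_\ell+sk+q-3sA_h<\dim\mathcal T_\ell$. By (S1), its projection to $\mathcal T_\ell$ is null. ∎

**Lemma 4.** Almost every $P$ has the following properties.

- **(C1)** There is a smooth curve $\theta(s)$ along which $y$ is constant, such that for no $c\in\mathbb R^3$ does $n^\top D^2y-n^\top c$ vanish at $s=0$ together with its first two derivatives in $s$. If $k\ge4$, then $P$ is also constant along the curve.
- **(C2)** No $C^1$ field $G'$ and vector $\beta$ satisfy both (8) and (9) on all of $\mathbb T^k$.

For $k\ge4$ the exceptional set does not depend on $G$.

**Proof.** Near $\theta=0$ use linear coordinates $(\tau,u,s,w,\dots)$ with $D=\partial_\tau$, omitting $w$ if $k=3$. For $k=3$, let $Z$ be the vector field with components
$$
\big(y^\top(y_u\times y_s),\ y^\top(y_s\times y_\tau),\ y^\top(y_\tau\times y_u)\big).
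$$
Then $Zy=0$. For $k\geq4$, let the first four components of $Z$ be the signed $3\times3$ minors of $[P_\tau\ P_u\ P_s\ P_w]$, and let the others be zero. Then $ZP=0$.

Consider the three vectors $Z^j(n,n^\top D^2y)(0)\in\mathbb R^4$, $j=0,1,2$. Their Gram determinant is analytic in $j^4P(0)$ on the connected set $\{P(0)\neq0\}$. It is not identically zero. Indeed, for
$$
P=(\tau,\ u+\tau s+\tau^2s^2,\ 1+w)
$$
we have $Z=\pm\partial_s$ and $(n,n^\top D^2y)=(-s,1,0,2s^2)$ on the $s$-axis. By Lemma 3(a), the three vectors are independent for almost every $P$.

Let $\theta(s)$ be the integral curve of $Z$ through $0$. If (C1) failed for some $c$, the three vectors would lie in the plane $\{(\xi,c^\top\xi):\xi\perp y(0)\}$. Hence (C1) holds. For $k\ge4$ it implies (C2), because $\nabla G'(P)y$ is constant along this curve.

For $k=3$, fix four distinct points. For almost every $P$, the matrix $\partial_\theta P$ is invertible and $n\ne0$ at all four. Differentiating (8) and substituting into (9) gives, at each point,
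$$
n^\top D^2P/r=n^\top\big[\nabla G(P)-\partial_\theta(\mathsf Q\beta)(\partial_\theta P)^{-1}\big]y .
$$
Fix the four 1-jets. As $\beta$ varies, the right-hand sides range over an affine subspace of $\mathbb R^4$ of dimension at most three. The left-hand sides are a surjective linear function of the second derivatives. Fubini's theorem and Lemma 3(a), with $h=2$ and $s=4$, give (C2). ∎

Given $G'\in C^m$ and $\beta$, a *sheet* is a $C^m$ function $\delta$ on an open subset of $\mathbb T^k$ that satisfies $D^2(\delta y)=F(\theta,\delta)$. Its position map is $P'=P+\delta y$.

**Lemma 5.** For almost every $P$, the following hold for all $G'\in C^m$ and all $\beta$.

- **(C3)** If $k\ge4$, every sheet is zero. The exceptional set does not depend on $G$.
- **(C4)** If $k=3$, there are no sheets $\delta_1,\delta_2$ and points $\theta_1\ne\theta_2$ with $P_1'(\theta_1)=P_2'(\theta_2)$ and $\delta_1(\theta_1)\ne0$ such that either
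  - (i) $\delta_2(\theta_2)\ne0$, or
  - (ii) $\delta_2$ vanishes near $\theta_2$ and $\partial_\theta P(\theta_2)$ is invertible.

**Proof.** Near a point $\theta$ where a sheet is non-zero, put $d=\delta y$ and $\varrho=r/\delta$. Then
$$
P=\varrho d,\qquad \partial_\tau^2d=G'((\varrho+1)d)-G(\varrho d)+\mathsf Q\beta .\tag{12}
$$
Consider a derivative of $d$ of total order $j\le m$ that contains $\partial_\tau^2$. Equation (12) expresses it through derivatives of $d$, $\varrho$, $G'$, $G$ and $\mathsf Q$ of order at most $j-2$. Induction on $j$ gives a smooth map $\Phi$, independent of the sheet and of the fields, such that
$$
j^mP(\theta)=\Phi(\theta,\beta,\zeta,\mathsf g',\mathsf g).\tag{13}
$$
Here $\mathsf g'=j^{m-2}G'(P'(\theta))$ and $\mathsf g=j^{m-2}G(P(\theta))$ have $3B$ entries each. The vector $\zeta$ consists of $j^m\varrho$ and the derivatives of $d$ up to order $m$ that contain $\partial_\tau$ at most once. Thus
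$$
\dim\zeta=A_m+3(A_m-A_{m-2}).
$$

For $k\ge4$, treat $\beta,\zeta,\mathsf g'$ and $\mathsf g$ as free parameters. Inequality (11) says that $k+3+\dim\zeta+6B<3A_m$. Lemma 3(b) gives (C3).

For $k=3$ we have $3A_m=2448$, $\dim\zeta=1584$ and $3B=1680$. Since $G$ is fixed, $\mathsf g$ is a smooth function of $\zeta$. We apply Lemma 3(b) to the two jets of $P$, which together have $4896$ entries.

In case (i), both jets have the form (13) with *the same* $\mathsf g'$ and $\beta$. Including the two points, the number of variables is
$$
6+3+2\cdot1584+1680=4857<4896 .
$$

In case (ii), $G'\circ P=G\circ P-\mathsf Q\beta$ near $\theta_2$, and $P$ is locally invertible there. Hence $\mathsf g'$ is a smooth function of $\theta_2$, $\beta$ and $j^mP(\theta_2)$. Treating this last jet as free, the number of variables is
$$
6+3+1584+2448=4041<4896 .
$$
Both cases are therefore excluded for almost every $P$. ∎

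### 4.2 Main Result

**Proposition 2** (*Three frequencies suffice*). Let $k\ge3$ and $\ell\ge\ell_0$. Fix $\omega$ and $\mathsf Q$ as in Assumption 1, a smooth $P_0$, and any smooth field $G$. For almost every $P$, the motion is informative for the class of all $C^N$ fields. For $k=3$ one may take $N=18$ and $\ell_0=23$. For $k\ge4$ the exceptional set can be chosen independently of $G$.

**Proof.** Let $P$ have the properties in Lemmas 4 and 5. Consider an explanation with $G'\in C^N$, and take $X$ from Lemma 2.

*Step 1: $X$ is a manifold.* The function $E$ in (7) is $C^N$ and vanishes on $X$. Take the curve in (C1) and a point of $X$ above $\theta(0)$, with range error $\delta_0$. Set
$$
\delta(s)=\delta_0+r(\theta(0))-r(\theta(s)).
$$
Along $(\theta(s),\delta(s))$, both $y$ and $P+\delta y$ are constant. Hence $\partial_\delta E=n^\top D^2y-n^\top c$ there, with $c$ constant. By (C1), some derivative of $E$ of order at most three is non-zero at this point of $X$.

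Let $j\le2$ be the largest integer such that all derivatives of $E$ up to order $j$ vanish throughout $X$. Some derivative $f$ of order $j$ then has non-zero gradient on a non-empty open subset $O$ of $X$. It is of class $C^{N-2}$ and vanishes on $X$.

The set $\{f=0,\ \nabla f\ne0\}\subset\mathbb T^k\times\mathbb R$ is a $k$-manifold. By Lemma 2(a) and (S1), $\pi(O)$ contains a regular value of its projection to $\mathbb T^k$. At a corresponding point of $O$ we have $\partial_\delta f\neq0$.

By the implicit function theorem, $\delta=\phi(\theta)$ on a non-empty open set $O_1\subset X$, with $\phi\in C^{N-2}$. Invariance gives $\dot\delta=D\phi(\theta)$ on $O_1$. By Lemma 2(a) again, $\pi(O_1)$ contains a ball. The whole graph of $(\phi,D\phi)$ over that ball is therefore an open subset of $X$.

The flow is $C^N$ and covers a translation of $\mathbb T^k$, so it carries this graph to other $C^m$ graphs that are open in $X$. By minimality they cover $X$. Thus $X$ is a compact $C^m$ manifold of dimension $k$ without boundary, $\pi|_X$ is a local diffeomorphism, and $\delta$ is locally a sheet.

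*Step 2: $\delta=0$ on $X$.* For $k\ge4$ this is (C3). Let $k=3$, and suppose that $\delta\ne0$ on a non-empty open set $U\subset X$. We may assume that $\pi$ is injective on $U$. Consider
$$
P'=P+\delta y:X\to\mathbb R^3 .
$$
By (C4)(i), $P'$ is injective on $U$. By the constant rank theorem it has rank three somewhere in $U$, so $P'(U)$ has an interior point. By (S1), there is $x_1\in U$ such that $P'(x_1)$ is a regular value. By (S2), this value has a second preimage $x_2$.

Consequently there are disjoint neighbourhoods $U_1\subset U$ of $x_1$ and $U_2$ of $x_2$, and a diffeomorphism $\iota:U_1\to U_2$ with $P'\circ\iota=P'$.

If $\delta$ vanishes on $U_2$, then $P(\pi x_2)=P'(x_1)\ne P(\pi x_1)$. So $\pi x_1\ne\pi x_2$, and (C4)(ii) is violated.

Otherwise, pass to smaller corresponding open sets so that $\delta\ne0$ on $U_2$. Then (C4)(i) forces $\pi\circ\iota=\pi$ on $U_1$. Equality of positions gives $\delta\circ\iota=\delta$, and applying $D$ gives $\dot\delta\circ\iota=\dot\delta$. Hence $\iota$ is the identity, although $U_1$ and $U_2$ are disjoint. Both cases are impossible, so $\delta=0$ on $X$.

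*Step 3: the original explanation is the true one.* If $p'\not\equiv p$, Lemma 2(b) gives (8) and (9) on all of $\mathbb T^k$. This contradicts (C2). ∎

**Remark 2.** For an informative motion, every explanation on a half-line in the relevant class satisfies (8). Thus $G(P)+\mathsf Qb_a$ is determined as well. The two terms are determined separately if
$$
\big[\,\mathsf Q(\theta_1)\beta=\mathsf Q(\theta_2)\beta\ \text{ whenever }P(\theta_1)=P(\theta_2)\,\big]\ \Longrightarrow\ \beta=0 .\tag{14}
$$
In Remark 1, this says that no body axis keeps a fixed direction. Some such condition is needed, since at constant attitude the bias can be absorbed into $G$. Range and velocity do not require it.

### 4.3 Fewer Frequencies and Finite Windows

**Proposition 3** (*Sharpness*). Let $\ell\ge1$, and consider either of the following cases:

(a) $k\le2$ and $I=\mathbb R$;

(b) $k\ge3$, the phase $\theta_0$ is fixed, and $I$ is any compact interval of positive length.

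For almost every $P$ and every smooth $G$, there is an explanation on $I$ with $p'\not\equiv p$, positive range, $b'=b_a$, and $G'$ arbitrarily close to $G$ in $C^\infty$. In case (b), and in case (a) with $k=1$, the field $G'$ can be chosen conservative if $G$ is.

**Proof.** Let $M=\mathbb T^k$ in case (a) and $M=I$ in case (b). Regard $P$ as a map on $M$, whose dimension is at most two.

Fix an interior point $\theta_*$. For almost every $P$, the map is an immersion at $\theta_*$. For $\theta\ne\theta_*$, the equation $P(\theta)=P(\theta_*)$ imposes three independent conditions on $T$, with at most two free variables. As in Lemma 3, it has no solution for almost every $P$. In case (b), applying this on $\mathbb R$ at every rational time gives one exceptional set for all $I$.

By compactness, there is a ball $\mathcal B$ around $P(\theta_*)$ such that $P^{-1}(\overline{\mathcal B})$ lies in a small chart on which $P$ is an embedding. Let $U=P^{-1}(\mathcal B)$, and take a small non-zero $\delta\in C_c^\infty(U)$. Then $P'=P+\delta y$ embeds $U$ in $\mathcal B$ and maps $M\setminus U$ outside $\mathcal B$. The function
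$$
f=G(P)+D^2(\delta y)-G(P')
$$
has compact support in $U$. Using a tubular neighbourhood, extend $f\circ(P')^{-1}$ to a field $\Delta\in C_c^\infty(\mathcal B)$. Then $G'=G+\Delta$ satisfies (4) with $\beta=0$. Scaling $\delta$ towards zero makes $\Delta$ tend to zero in $C^\infty$.

Now let $M$ be one-dimensional and $G$ a gradient. Take $\delta$ supported in one arc of $U$, and put $d=\delta y$. Over that arc,
$$
\int f^\top\dot p'\,dt=\int\big(G(p)^\top\dot d+\ddot d^\top\dot p\big)\,dt .
$$
This is linear in $\delta$, so we may choose $\delta\neq0$ for which it vanishes. Then $f^\top\dot p'$ has a compactly supported primitive $w$. For small $\xi\perp\dot p'(t)$, define
$$
V(p'(t)+\xi)=w(t)+f(t)^\top\xi ,
$$
and cut off in $\xi$. On the curve $\nabla V=f$, so we can take $\Delta=\nabla V$. ∎

## 5. Position-Velocity Observer Design

We now address P2 with a full-information observer; see [18] for this type of design. Let $\sigma=1$ in the setting of Proposition 1, and $\sigma=N+1$ in that of Proposition 2.

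Suppose that the available signals $\bar y,\bar a,\bar Q$ differ uniformly from $y,a,Q$ by at most a known $\epsilon\in[0,1]$. At time $t\ge1$, consider $\hat p\in W^{2,\infty}([0,t])$, $\hat b\in\mathbb R^3$ and $\hat G\in W^{\sigma,\infty}(\mathbb R^3)$. Define
$$
\mathcal R_t=\operatorname*{ess\,sup}_{[0,t]}\Big(|\bar y\times\hat p|+\big|\ddot{\hat p}-\hat G(\hat p)-\bar Q(\bar a+\hat b)\big|\Big),
$$
$$
\mathcal J_t=\sup_{[0,t]}|\hat p|+|\hat b|+\|\hat G\|_{W^{\sigma,\infty}}+\frac{\mathcal R_t}{\epsilon+1/t}.\tag{15}
$$
The observer selects any triple whose cost is within one of the infimum. Its outputs are
$$
\hat z(t)=-\bar Q(t)^\top\hat p(t),\qquad \hat v(t)=\bar Q(t)^\top\dot{\hat p}(t).
$$
It uses no initial guess and no prior bound on the range, bias or field.

**Proposition 4** (*Global convergence and robustness*). Let $(P,\mathsf Q,\omega,G)$ be informative as in Proposition 1 or 2. Let the actual motion solve (2) on $[0,\infty)$, with $p\ne0$, $a$ bounded, and
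$$
|p(t)-P(\theta_0+\omega t)|+\|Q(t)-\mathsf Q(\theta_0+\omega t)\|\to0 .
$$
Then there is a function $\gamma$, depending on the motion, field and bias, with $\gamma(s)\to0$ as $s\to0$ and
$$
|\hat z(t)-z(t)|+|\hat v(t)-v(t)|\le\gamma(\epsilon+1/t).
$$
If (14) holds, $\gamma$ can also be chosen to bound $|\hat b-b_a|+\sup_{P(\mathbb T^k)}|\hat G-G|$. In particular, these errors tend to zero when $\epsilon=0$.

**Proof.** Cut off $G$ outside a ball containing the motion. The true triple then has residual $O(\epsilon)$, so its cost is bounded independently of $t$ and $\epsilon$. The same holds for the selected triple. Hence $d=\hat p-p$, $\hat b$ and $\|\hat G\|_{W^{\sigma,\infty}}$ are uniformly bounded, and
$$
|y\times d|+\big|\ddot d-\hat G(p+d)+G(p)-Q(\hat b-b_a)\big|\le C(\epsilon+1/t)\tag{16}
$$
almost everywhere on $[0,t]$. It follows that $\ddot d$ and $\dot d$ are uniformly bounded.

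Define $\gamma(s)$ as the supremum of the errors over all admissible data and selections with $\epsilon+1/t\le s$. It is finite. Consider any sequence of these with $\epsilon_j+1/t_j\to0$. By the Arzelà–Ascoli theorem, along a subsequence:

- $\theta_0+\omega t_j\to\theta_*$ and $\hat b_j\to b'$;
- $\hat G_j\to G'\in W^{\sigma,\infty}$ locally uniformly;
- $d_j(t_j+\cdot)\to d$ in $C^1$ on compact subsets of $(-\infty,0]$.

By (16), the limit $d$ is bounded, has the form $\delta y$, and solves (4) for the quasi-periodic motion with phase $\theta_*$. It therefore defines an explanation on $(-\infty,0]$. The field $G'$ is Lipschitz if $\sigma=1$, and $C^N$ if $\sigma=N+1$. Since the motion is informative, $d=0$ and (8) holds.

Thus $d_j(t_j)$ and $\dot d_j(t_j)$ tend to zero, and so do the errors in $z$ and $v$. Under (14), equation (8) also gives $b'=b_a$ and $G'=G$ on $P(\mathbb T^k)$. Every sequence has such a subsequence, so $\gamma(s)\to0$. ∎

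**Remark 3.** The hypothesis on $\bar Q$ requires a bounded attitude error, such as a star tracker provides. It does not cover the unbounded drift caused by integrating gyroscope errors.

## 6. Examples

*One sinusoid per axis.* Suppose that $\ddot p=-W(p-c)$ for a constant symmetric matrix $W$. The periodic test trajectory of [1] has this form. For every $\kappa>0$,
$$
p'=\kappa p,\qquad b'=b_a,\qquad G'(\xi)=G(\xi/\kappa)-(\kappa-1)W(\xi/\kappa-c)
$$
is an explanation. It is conservative when $G$ is. The scale is therefore completely undetermined, even if the three frequencies are independent and the path fills a box. This shows that "almost every" cannot be replaced by "every" in Proposition 2.

*One thruster in vacuum.* Newtonian gravity is analytic away from its sources. If competing fields are restricted accordingly, a finite window can suffice. Assumption 1 is not used in the next statement.

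**Proposition 5.** Let $Q$ be analytic in time, and let $a+b_a=u(t)e$, where $e$ is a fixed body axis and $u$ is continuous. Let $t_0$ be an interior time at which $p\neq0$, $y\times Qe\ne0$, and $u$ is not analytic. If $G$ is analytic near $p(t_0)$, then every explanation with $G'$ analytic near $p'(t_0)$ satisfies $p'(t_0)=p(t_0)$.

**Proof.** Equations (4)–(6) remain valid with time derivatives in place of $D$. Suppose that $\delta(t_0)\ne0$. Combining (6) with the lateral part of (2) gives
$$
u\,\Pi_yQe=\frac r\delta\big(\Pi_yF-2\dot\delta\dot y\big)+2\dot r\dot y-\Pi_yG(p).
$$
Since $\Pi_yQe\ne0$, this expresses $u$ locally as an analytic function of $(t,p,\dot p,\delta,\dot\delta)$. Equations (2) and (5) then form a closed analytic differential equation. Its solutions are analytic, so $u$ is analytic at $t_0$, a contradiction. ∎

Under these hypotheses, a smooth but nowhere analytic throttle determines the range throughout an arbitrarily short manoeuvre.

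## 7. Concluding Remarks

One bearing and a biased accelerometer can determine metric range without any parametric model of gravity. Among bounded trajectories and arbitrary smooth static fields, three fundamental frequencies are necessary and sufficient for generic motions in the families of Section 4. The sufficiency results apply in particular to conservative fields. Within that smaller class generic periodic motions fail, and the case of two frequencies remains open.

The observer (15) shows that global and robust estimation is possible, but it requires a non-convex optimization over a growing window. An efficient algorithm, convergence rates, smaller values of $N$ and $\ell_0$, and the extension to a spinning body are left for future work.
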